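# The Exact Error Floor of Noise-Free Federated Adam with a Shared Top-$k$ Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Adam uploads three tensors per round: the updates of the model and of two moment estimates. The FedAdam-SSM algorithm of Deng et al. sparsifies all three with the Top-$k$ mask of the model update, and is claimed to converge at rate $\mathcal O(1/\sqrt T)$. We determine what it can guarantee with identical devices and exact gradients, on smooth losses over $\mathbb R^d$ with gradient entries bounded by $G$. Our main results need a condition on the hyperparameters, which the original values $(\beta_1,\beta_2,\epsilon)=(0.9,0.999,10^{-6})$ meet whenever $G\ge0.105$. We construct one convex loss on which the algorithm stalls, from an open set of initial points and for every learning-rate schedule below a prescribed bound. The cause is frozen momentum that cancels the gradient in $d-k$ coordinates. We prove a matching upper bound for vanishing learning rates when the number $L$ of local steps is not too large ($L\le46$ at the original values). At those values, the worst-case limit of the average squared gradient norm is exactly $(d-k)G^2$ for $L\le13$, the same as for a mask that never changes. For $L=30$ it is about $0.16(d-k)G^2$. At a small learning rate $\eta$, a stall can survive errors of size $\lambda$ in the gradients and mask scores for order $1/(\eta\lambda^2)$ rounds, and the exponent of $\lambda$ is optimal. Three separate masks have no floor in the same setting.

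## I. Introduction

Uplink traffic is a main cost of federated learning. When devices train with Adam [2] and synchronize its state, this cost triples. Deng et al. [1] reduce it with FedAdam-SSM, in which each device keeps the same $k$ coordinates of all three updates. From a bound on the deviation from centralized Adam, they conclude that the Top-$k$ mask of the model update is the optimal shared sparse mask (SSM). They state rates of $\mathcal O(1/\sqrt T)$ for smooth losses and $\widetilde{\mathcal O}(1/T)$ under the Polyak–Łojasiewicz (PŁ) condition [1, Propositions 2 and 3].

The explicit bound behind the first rate [1, Theorem 2] contains a term that exceeds $dG^2$ and does not decay with $T$. The stated rate omits it. This raises the question of how much of that term a better analysis could remove, at least when there is no noise and no data imbalance.

The obstacle is specific to sharing. A coordinate outside the mask keeps its old momentum $M_j$. With one local step, its proposed update is proportional to $\beta_1M_j+(1-\beta_1)g_j$, where $g_j$ is its gradient entry. This can vanish while $g_j$ is large. The coordinate is then left out again, and its momentum is never corrected.

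We quantify this effect for identical devices with exact gradients. Items 1–3 use Assumption 2, a condition on the hyperparameters.

1. **A convex counterexample.** On one fixed convex loss, $d-k$ gradient entries stay near an explicit level $b_*$, for every learning-rate schedule with divergent sum below a prescribed bound. The $\mathcal O(1/\sqrt T)$ rate of [1] is therefore false.
2. **The exact floor.** For vanishing learning rates and $\beta_2^L\ge21/22$, the worst-case floor equals $(d-k)b_*^2$. If $\frac1L\sum_{l\le L}\beta_1^l\ge\frac12$, it equals $(d-k)G^2$, the largest floor that any shared mask can have.
3. **Robustness.** A stall can withstand errors of size $\lambda$ for order $1/(\eta\lambda^2)$ rounds, and the exponent of $\lambda$ cannot be improved.
4. **The role of sharing.** Three separate Top-$k$ masks converge at rate $\mathcal O(1/\sqrt T)$. With one local step and any small learning rate, the shared mask fails on a two-dimensional strongly convex quadratic, for every $\beta_1\in(0,1)$.

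Section II discusses earlier work and Section III fixes the setting. Section IV gives the hard losses, Section V the matching bounds, and Section VI concludes. All proofs are in the supplementary material after the references.

## II. Significance and Related Work

### A. Sparse Federated Learning

On one device, gradient descent with greedy or Top-$k$ coordinate selection converges on smooth strongly convex losses [3], [4]. Known failures leave this setting. Beznosikov et al. [4] make distributed Top-1 descent diverge using devices with different quadratics. Liu [5] uses heterogeneous quadratics to stall local low-rank projections. Islamov et al. [6] obtain non-convergence from a nonsmooth loss. Our examples are smooth and need only one device.

### B. Adaptive Optimizers

The counterexamples for Adam of Reddi et al. [7], and the recent one of Heilman and Mohanty [8], use losses that change between steps. Bock and Weiß [9] exhibit deterministic limit cycles at a fixed learning rate. Our floor occurs on a fixed loss and persists as the learning rate tends to zero. Our upper bounds use a discrete version of the Lyapunov function that Barakat and Bianchi [10] gave for continuous-time Adam.

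### C. Masked Adam

Apart from [1], the closest work is MoFO [11]. It moves only the coordinates with the largest momentum, refreshes the moments in all coordinates, and provably converges with exact gradients. Joo et al. [12] observe experimentally that masked optimizers are more stable with dense momentum updates than with sparse ones. Our results give a worst-case reason for keeping the moments fresh. We know of no earlier lower bound for FedAdam-SSM in the literature.

## III. Preliminaries and Background

### A. FedAdam-SSM

Let $1\le k<d$. All devices hold the same loss $F$, compute exact gradients, and break ties by the same deterministic rule. Their uploads then coincide, so the number of devices plays no role. This is the case $\sigma_l=\sigma_g=0$ of [1].

The global state is $(W^t,M^t,V^t)$, with $M^0=V^0=0$. Round $t$ starts from $(w^0,m^0,v^0)=(W^t,M^t,V^t)$ and computes, entrywise and for $l=1,\dots,L$,

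$$
\begin{gathered}
g^l=\nabla F(w^{l-1}),\qquad m^l=\beta_1m^{l-1}+(1-\beta_1)g^l,\\
v^l=\beta_2v^{l-1}+(1-\beta_2)(g^l)^2,\qquad w^l=w^{l-1}-\eta_t\frac{m^l}{\sqrt{v^l+\epsilon}} .
\end{gathered}\tag{1}
$$

As in [1], $\epsilon>0$ and there is no bias correction. Put $U^t=\sum_l m^l/\sqrt{v^l+\epsilon}$. The three updates are

$$
\Delta W^t=-\eta_tU^t,\qquad \Delta M^t=m^L-M^t,\qquad \Delta V^t=v^L-V^t .
$$

We call $|U^t_j|$ the *score* of coordinate $j$. The mask $S_t$ consists of the $k$ coordinates with the largest scores. All three updates are applied on $S_t$ and discarded elsewhere.

**Assumption 1 (Loss).** $F$ is bounded below, $\nabla F$ is $\rho$-Lipschitz, and $\|\nabla F\|_\infty\le G$. We write $F_0=F(W^0)-\inf F$.

**Assumption 2 (Hyperparameters).** $\beta_1,\beta_2\in(0,1)$, and $B=\beta_1(2-\beta_1)$ satisfies

$$
(1-\beta_1)^2G^2(\beta_2-B)>B\epsilon .
$$

Assumption 2 implies $\beta_2>B>\beta_1$. For the values used in [1], it holds whenever $G\ge0.105$.

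### B. Error Floor

**Definition 1 (Error floor).** Fix a sequence $\eta_T\to0$ with $T\eta_T\to\infty$. For horizon $T$, run the algorithm with constant learning rate $\eta_T$. The error floor is

$$
\mathcal E=\sup_{F,\,W^0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=0}^{T-1}\|\nabla F(W^t)\|^2,
$$

where $F$ ranges over the losses satisfying Assumption 1.

Both learning rates analyzed in [1], of orders $T^{-1/2}$ and $T^{-1}\ln T$, are of this kind.

If a coordinate has moments $(M,V)$ and sees the same gradient entry $g$ throughout a round, its entry of $U^t$ is

$$
u(M,V;g)=\sum_{l=1}^L\frac{\beta_1^lM+(1-\beta_1^l)g}{\sqrt{\beta_2^lV+(1-\beta_2^l)g^2+\epsilon}} .\tag{2}
$$

For $M>0$, this function of $g$ has a unique zero, which we denote by $-b(M,V)$. Define

$$
b_*=\min\{G,\ b(G,G^2)\},\qquad \bar\beta=\frac1L\sum_{l=1}^L\beta_1^l .
$$

Lemma 1 in the supplementary material establishes the zero. It also shows that $b_*=G$ if and only if $\bar\beta\ge1/2$, and that otherwise

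$$
\beta_2^{L/2}\frac{\bar\beta}{1-\bar\beta}\,G\ \le\ b_*\ \le\ \frac{\bar\beta}{1-\bar\beta}\,G .\tag{3}
$$

Constants in $\mathcal O(\cdot)$ may depend on $d,k,L,\beta_1,\beta_2,\epsilon,G,\rho$, and in the constructions on the target level $b_0$. They never depend on $t$, $T$, $\eta$ or $\lambda$.

## IV. Design of a Hard Loss Function

**Theorem 1 (Convex lower bound).** Let Assumption 2 hold, and fix $b_0\in(0,b_*)$ and $\rho,\bar\eta>0$. There are a convex $F$ satisfying Assumption 1 with $\min F=0$, a nonempty open set of initial points, and a constant $\Sigma$ with the following property. From each of these initial points, and for every schedule with $0<\eta_t\le\bar\eta$,

$$
\|\nabla F(W^t)\|^2\ge(d-k)b_0^2\quad\text{whenever}\quad\sum_{r<t}\eta_r\ge\Sigma .
$$

Moreover, $F(W^t)\ge F(W^0)/2>0$ for all $t$, and $F$ satisfies a PŁ inequality on a sublevel set containing every point that the algorithm queries.

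**Remark 1.** The loss does not depend on the schedule or the horizon. The run starts in a region where $F$ is linear, so the masks there do not depend on the learning rates. In that region, $d-k$ coordinates are each selected a fixed number of times and then left with known moments. The motion of the other $k$ coordinates then reverses the gradient in the frozen ones, until it cancels their momentum exactly.

**Remark 2.** The PŁ condition must be localized, because together with Assumption 1 its global form holds only for constant losses. Indeed, it makes $F$ bounded above. By smoothness, $\nabla F\to0$ along any sequence on which $F\to\sup F$, so $\sup F=\inf F$. Theorem 1 rules out the $\widetilde{\mathcal O}(1/T)$ rate under the localized condition.

The next example needs neither Assumption 2 nor linear regions. In exchange, it has $L=1$ and depends on the learning rate.

**Proposition 1 (Quadratic example).** Let $d=2$, $k=L=1$, $\beta_1\in(0,1)$, $\beta_2\in[0,1)$, and fix a constant learning rate $0<\eta\le(1-\beta_1)\sqrt\epsilon/8$. There are a quadratic $F$ with Hessian eigenvalues in $[1/7,3]$ and an initial point such that

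$$
\lim_{t\to\infty}\|\nabla F(W^t)\|\ge\frac{\beta_1}{11}\|\nabla F(W^0)\|>0 .
$$

The initial gradient does not depend on $\eta$.

## V. Convergence Analysis

### A. The Exact Floor

**Theorem 2 (Exact floor).** Let Assumption 2 hold, and suppose that $\bar\beta\ge1/2$ or $\beta_2^L\ge21/22$. Then

$$
\boxed{\ \mathcal E=(d-k)\,b_*^2\ }
$$

The value is the same if the supremum in Definition 1 is restricted to convex losses.

**Remark 3.** Take the hyperparameters of [1] and $G\ge0.105$. Theorem 2 then covers all $L\le46$. For $L\le13$ we have $\bar\beta\ge1/2$, so $\mathcal E=(d-k)G^2$. For the value $L=30$ used in the experiments of [1], inequality (3) places $\mathcal E$ between $0.157(d-k)G^2$ and $0.163(d-k)G^2$.

**Remark 4.** Lemma 3 in the supplementary material shows that every rule for choosing a shared mask has floor at most $(d-k)G^2$. So when $\bar\beta\ge1/2$, the rule of [1] has the worst floor of all. It ties with the rule that sends the same $k$ coordinates forever.

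### B. Robustness

Theorem 1 uses an exact cancellation, but a long stall needs only an approximate one. Call a run *$\lambda$-perturbed* if each gradient entry in (1), and each score used to form $S_t$, is changed by at most $\lambda$. The changes are arbitrary but common to all devices.

**Theorem 3 (Duration of a stall).** Let Assumption 2 hold, and let the learning rate $\eta$ be constant.

(a) Fix $b_0\in(0,b_*)$ and $\rho>0$. There are constants $C,\Sigma,\eta_0,\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0]$, some convex $F$ satisfying Assumption 1 and some $W^0$ with $F_0\le C$ have the following property. Every $\lambda$-perturbed run with $\eta\le\eta_0$ satisfies

$$
\|\nabla F(W^t)\|^2\ge(d-k)b_0^2\qquad\text{for}\quad\Sigma\le\eta t\le\lambda^{-2}.
$$

(b) Let $\lambda,\eta\in(0,1]$. Use exact gradients and the scores $\big((U_j^t)^2+(\lambda\,\Delta M^t_j/2G)^2\big)^{1/2}$. This run is $\lambda$-perturbed, and under Assumption 1,

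$$
\frac1T\sum_{t<T}\|\nabla F(W^t)\|^2=\mathcal O\!\left(\frac1{\lambda^2}\Big(\frac{F_0}{\eta T}+\eta\Big)\right).
$$

**Remark 5.** Taking $\eta\ll\lambda^2$ in (b) shows that the order $\lambda^{-2}$ in (a) is optimal. With $\eta=T^{-1/2}$, errors as large as $T^{-1/4}$ leave the stall intact up to round $T$. In particular, the weighted score in (b) needs $\lambda\gg T^{-1/4}$ to make the worst-case error vanish.

### C. Separate Masks

FedAdam-Top [1] sparsifies each of the three updates with its own Top-$k$ mask.

**Proposition 2 (Separate masks).** Let Assumption 1 hold, let $\beta_1,\beta_2\in[0,1)$, and let $\eta\le1$ be constant. With identical devices and exact gradients, FedAdam-Top satisfies

$$
\frac1T\sum_{t<T}\|\nabla F(W^t)\|^2=\mathcal O\!\left(\frac{F_0+1}{\eta T}+\eta\right).
$$

**Remark 6.** With $\eta=T^{-1/2}$, this is the rate $\mathcal O(1/\sqrt T)$. Sharing the mask saves $2d$ bits per upload, and under the conditions of Theorem 2 it raises the floor from zero to $(d-k)b_*^2$.

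## VI. Conclusion

For identical devices with exact gradients, and under the hyperparameter conditions of Theorem 2, the error floor of FedAdam-SSM is exactly $(d-k)b_*^2$. No sharper analysis can lower it, and assuming convexity does not help. These are worst-case statements and do not contradict the experiments of [1].

Two cases remain open. When $\bar\beta<1/2$ and $\beta_2^L<21/22$, we prove only $(d-k)b_*^2\le\mathcal E\le(d-k)G^2$. Outside Assumption 2, Proposition 1 shows failure for $L=1$, but we do not determine the floor.

---

# Supplementary Material

Write $s(c)=c/\sqrt{c^2+\epsilon}$, so that $u(c,c^2;c)=Ls(c)$.

Under Assumption 1, all moment entries satisfy $|m|\le G$ and $0\le v\le G^2$. Hence an entry of $w$ moves by at most $\eta_t\bar U$ during round $t$, where $\bar U=LG/\sqrt\epsilon$. The gradients $g^1,\dots,g^L$ and $\nabla F(W^{t+1})$ are therefore within $\mathcal O(\eta_t)$ of $\nabla F(W^t)$. Since $\epsilon>0$, the entry $U_j^t$ is a Lipschitz function of the moments and gradient entries of coordinate $j$. Consequently

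$$
\begin{aligned}
U^t_j&=u\big(M^t_j,V^t_j;\partial_jF(W^t)\big)+\mathcal O(\eta_t),\\
\Delta M^t&=(1-\beta_1^L)\big(\nabla F(W^t)-M^t\big)+\mathcal O(\eta_t).
\end{aligned}\tag{4}
$$

Writing each numerator in (2) as $g+\beta_1^l(M-g)$ also gives

$$
u(M,V;g)=\Omega g+\mathcal O(|M-g|)\quad\text{for some }\Omega\in\Big[\tfrac{L}{\sqrt{G^2+\epsilon}},\tfrac{L}{\sqrt\epsilon}\Big].\tag{5}
$$

## VII. Proof of Theorem 1

Lemma 1 describes the function $u$. Lemma 2 shows that Adam, started from zero moments, takes longer steps than in its steady state.

**Lemma 1.** Let $0<\beta_1<\beta_2<1$, $M>0$ and $V\ge0$.

1. The function $u(M,V;\cdot)$ is strictly increasing on $(-\infty,0]$ and has a unique zero $-b(M,V)$ on $\mathbb R$. The function $b$ is continuous, and $0<b(M,V)\le\beta_1M/(1-\beta_1)$.
2. If $M\le a$ and $V+\epsilon\ge a^2$, then $u(M,V;\cdot)$ is increasing on $(-\infty,a]$.
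3. We have $b_*=G$ if and only if $\bar\beta\ge1/2$. Otherwise (3) holds.

*Proof.* The derivative in $g$ of the $l$-th term of (2) has the sign of

$$
(1-\beta_1^l)(\beta_2^lV+\epsilon)-(1-\beta_2^l)\beta_1^lMg .
$$

This is positive for $g\le0$. Under the hypotheses of part 2 and for $g\le a$, it is at least $(\beta_2^l-\beta_1^l)a^2>0$. All numerators in (2) are positive for $g\ge0$ and nonpositive at $g=-\beta_1M/(1-\beta_1)$. This gives the unique zero and its bounds. Continuity follows from strict monotonicity and the joint continuity of $u$.

For part 3, the identity $u(G,G^2;-G)=L(2\bar\beta-1)s(G)$ gives the equivalence. If $b_*<G$, then

$$
\frac{b_*}{G}=\frac{\sum_l\beta_1^l\omega_l}{\sum_l(1-\beta_1^l)\omega_l},\qquad \omega_l=\big(\beta_2^lG^2+(1-\beta_2^l)b_*^2+\epsilon\big)^{-1/2}.
$$

The weights $\omega_l$ differ by a factor of at most $\beta_2^{-L/2}$, which gives the lower bound in (3). They increase with $l$, so Chebyshev's sum inequality gives the upper bound. ∎

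Define

$$
p_i(c)=\frac{(1-\beta_1^i)c}{\sqrt{(1-\beta_2^i)c^2+\epsilon}},\qquad P_n(c)=\sum_{l=1}^Lp_{nL+l}(c).
$$

A coordinate that has only seen the gradient entry $c>0$, and has been selected $n$ times, has score $P_n(c)$. Each $P_n$ is continuous and strictly increasing, and $P_n(c)\to Ls(c)$ as $n\to\infty$.

**Lemma 2.** Under Assumption 2, $p_i(c)>s(c)$ for all $i\ge1$ and $c\ge(1-\beta_1)G$.

*Proof.* The claim is equivalent to $\beta_2^is(c)^2>\beta_1^i(2-\beta_1^i)$. Assumption 2 gives $\beta_2s(c)^2>B$. Therefore

$$
\beta_2^is(c)^2\ge\big(\beta_2s(c)^2\big)^i>\beta_1^i(2-\beta_1)^i\ge\beta_1^i(2-\beta_1^i).
$$

The last step uses $(2-\beta_1)^i+\beta_1^i\ge2$, which holds by convexity. ∎

We now build the loss. We first treat small learning rates and an unspecified smoothness constant, and rescale at the end.

**Parameters.** The function $c\mapsto b(c,c^2)$ is continuous on $[(1-\beta_1)G,G]$. It is below $G$ at the left endpoint and above $b_0$ at the right endpoint. Fix $c$ in this interval with $b_0<b(c,c^2)<G$.

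Consider $a\in(0,c)$ outside the countable set on which some $P_n(a)$ equals $Ls(c)$. Let $n_*$ be the first $n\ge0$ with $P_n(a)<Ls(c)$. It exists because $s(a)<s(c)$. Put

$$
M_*=(1-\beta_1^{n_*L})a,\qquad V_*=(1-\beta_2^{n_*L})a^2,\qquad b=b(M_*,V_*).
$$

By Lemma 2, $n_*\to\infty$ as $a\uparrow c$, so $(M_*,V_*)\to(c,c^2)$. Fix $a$ so close to $c$ that $n_*\ge1$, $V_*+\epsilon\ge a^2$ and $b_0<b<G$. Then fix $\tau$ with $P_{n_*}(a)<\tau<Ls(c)$. Lemma 1 gives

$$
0\le u(M_*,V_*;g)\le P_{n_*}(a)<\tau\qquad\text{for all }g\in[-b,a].\tag{6}
$$

Finally, fix $\delta\in(0,1)$ so small that $c'=c-\delta(d-k)(a+b)/k$ satisfies $(c'/c)Ls(c)>\tau$. Put $Y=1+4\bar U/(\delta\tau)$.

**The loss.** Let $h$ be the convex function with $h(0)=0$ and $h'(z)=\min\{1,\max\{0,z\}\}$. Let $\psi(z)=e^z$ for $z\le0$ and $\psi(z)=1+z$ for $z\ge0$. Write $w=(x,y)\in\mathbb R^{d-k}\times\mathbb R^k$, and let $\bar y$ be the mean of the entries of $y$. Define

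$$
\begin{gathered}
\Phi(x,y)=\sum_{j=1}^{d-k}\Big[(a+b)\,h(x_j+\delta\bar y+2)-bx_j\Big]+c'\sum_{i=1}^k\psi(y_i+Y),\\
F=h(\Phi+H),
\end{gathered}\tag{7}
$$

where $H\ge1+(d-k)b$ is a constant.

The function $\Phi$ is convex with Lipschitz gradient. Its $x$-derivatives lie in $[-b,a]$ and its $y$-derivatives lie in $(0,c]$. Since $h$ is convex and nondecreasing, $F$ is convex. Its gradient $h'(\Phi+H)\nabla\Phi$ has entries bounded by $G$ and is Lipschitz, uniformly in $H$.

Along $x_j=R$, $y_i=-(R+2)/\delta$, we have $\Phi\to-\infty$ as $R\to\infty$, so $\min F=0$. Wherever $\|x\|_\infty\le1$, we have $\Phi+H\ge1$, so $F=\Phi+H-\frac12$ and $\nabla F=\nabla\Phi$.

Since $P_n(c)\to Ls(c)<\min_{n<n_*}P_n(a)$, there is an $n_1$ with

$$
\sup_{n\ge n_1}P_n(c)<\min_{n<n_*}P_n(a).\tag{8}
$$

Put $t_1=n_1+2(d-k)n_*$. Let $\|W^0\|_\infty<1/4$ and $\eta_t\le\eta_0$, where $\eta_0\le1/(4t_1\bar U)$ is a sufficiently small constant.

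**Stage 1: loading the moments.** In rounds $t<t_1$, every queried point has $\|w\|_\infty\le1/2$. There the gradient equals $a$ on the $x$-coordinates and $c$ on the $y$-coordinates.

By Lemma 2, all $k$ of the $y$-scores exceed $Ls(c)$. So an $x$-coordinate that has been selected $n_*$ times is not selected again in this stage. In total there are at most $(d-k)n_*$ selections of $x$-coordinates.

A $y$-coordinate is omitted only in a round where some $x$-coordinate is selected. After $n_1+(d-k)n_*$ rounds, each $y$-coordinate has therefore been selected at least $n_1$ times. From then on, by (8), every round selects an $x$-coordinate as long as one of them has fewer than $n_*$ selections. Thus at round $t_1$ every $x$-coordinate has moments exactly $(M_*,V_*)$, and $\|W^{t_1}\|_\infty\le1/2$.

**Stage 2: reversing the gradient.** This stage consists of the rounds from $t_1$ until $\delta\bar y^t\le-3$ first holds. We show by induction that each of its rounds selects exactly the $y$-coordinates and decreases each of them by at least $\tau\eta_t$.

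Suppose this holds before round $t$ of the stage. Since $\delta\bar y^t>-3$,

$$
\tau\sum_{t_1\le r<t}\eta_r<\frac12+\frac3\delta\le\frac4\delta .\tag{9}
$$

So every point queried in round $t$ has $\|x\|_\infty\le3/4$ and $y_i\ge-3/4-4\bar U/(\delta\tau)\ge-Y$. Hence all gradient entries ever seen by a $y$-coordinate lie in $[c',c]$. After $i$ of its own steps, it has $m\ge(1-\beta_1^i)c'$ and $v\le(1-\beta_2^i)c^2$. By Lemma 2, its entry of $U^t$ exceeds $(c'/c)Ls(c)>\tau$.

By (4) and (6), each $x$-score is at most $P_{n_*}(a)+\mathcal O(\eta_0)$, which is below $\tau$ for small $\eta_0$. This completes the induction. By (9), the stage is over once $\sum_{r<t}\eta_r\ge\Sigma:=t_1\eta_0+4/(\delta\tau)$.

**Stage 3: the stall.** Suppose $\delta\bar y^t\le-3$ and no $x$-coordinate has been selected since Stage 1. Every point queried in round $t$ satisfies

$$
x_j+\delta\bar y+2\le\tfrac34-3+\tfrac14+2=0 .
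$$

So each $x$-coordinate sees the constant gradient entry $-b$, and its score is $|u(M_*,V_*;-b)|=0$. The $y$-coordinates have only ever seen positive gradient entries, so their entries of $U^t$ are positive. They are selected again and decrease. By induction this continues forever, and $\|\nabla F(W^t)\|^2\ge(d-k)b^2>(d-k)b_0^2$.

**The remaining claims.** All queried points have $\|x\|_\infty\le1$ and $y_i\le1$. On this set $|\Phi|$ is bounded independently of $H$. So the queried points lie in one sublevel set of $F$, and a large $H$ gives $F(W^t)\ge F(W^0)/2>0$.

At any point, if $h'(x_1+\delta\bar y+2)\le b/(2(a+b))$, then $\partial_{x_1}\Phi\le-b/2$. Otherwise $\partial_{y_1}\Phi\ge\delta b/(2k)$. Since $(h')^2=\min\{2h,1\}$, we obtain

$$
\|\nabla F\|^2\ge\Big(\frac{\delta b}{2k}\Big)^2\min\{2F,1\}.
$$

This implies a PŁ inequality on every sublevel set.

Finally, replace $F(w)$ by $RF(w/R)$. This divides the smoothness constant by $R$. Multiplying the initial point and the learning rates by $R$ leaves all gradients, moments and masks unchanged. A large $R$ therefore achieves the prescribed $\rho$ and $\bar\eta$, with $\Sigma$ replaced by $R\Sigma$. ∎

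## VIII. Proof of Proposition 1

Choose $\gamma>0$ with $\vartheta^2:=1+9\gamma^2/\epsilon<1+\beta_1$. Let $W^0=0$ and

$$
F(x,y)=x^2+xy+\tfrac r2y^2+3\gamma x+2\gamma y,
$$

where $r$ is chosen below. The gradient entries $g_x,g_y$ will stay in $[-3\gamma,3\gamma]$, so every denominator in (1) lies in $[\sqrt\epsilon,\vartheta\sqrt\epsilon]$.

We use the following observation twice. Suppose a coordinate has curvature in $(0,2]$, zero momentum and a positive gradient entry $g$, and is then selected in consecutive rounds. Then $g$ stays positive, $g$ decreases geometrically, and $0\le M\le2g$. Indeed, if $0\le M\le2g$, the new momentum $m$ lies in $[(1-\beta_1)g,(1+\beta_1)g]$. The lower bound gives the geometric decrease. The new gradient entry is at least $(1-4\eta/\sqrt\epsilon)g\ge(1+\beta_1)g/2\ge m/2$.

The first round selects $x$. While $y=0$, we have $g_y=(\gamma+g_x)/2\in(\gamma/2,2\gamma]$. If $x$ were selected forever, its score would tend to zero while that of $y$ would not. So there is a first round $t_*\ge1$ that selects $y$. No selection up to and including this one depends on $r$.

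Let $(p,q)$ be the gradient and $M$ the momentum of $x$ at the start of round $t_*$. Put

$$
m=\beta_1M+(1-\beta_1)p\ge\tfrac{1+\beta_1}2M,\qquad r=(1-\beta_1)q/m .
$$

Comparing the scores in round $t_*$ gives $m\le\vartheta(1-\beta_1)q$. Comparing them in round $t_*-1$ gives $M\ge(1-\beta_1)q/\vartheta$. Hence

$$
2^{-1/2}<1/\vartheta\le r\le2\vartheta/(1+\beta_1)<2 .
$$

The Hessian eigenvalues are thus at most $3$ and at least $(2r-1)/(2+r)>1/7$.

While only $y$ moves, $g_x=p+(g_y-q)/r\in[-3\gamma,3\gamma]$. The proposed momentum of $x$ is

$$
\beta_1M+(1-\beta_1)g_x=(1-\beta_1)g_y/r\le\vartheta(1-\beta_1)g_y .
$$

After round $t_*$, the proposed momentum of $y$ is at least $(1-\beta_1^2)g_y$. Since $1+\beta_1>\vartheta^2$, the score of $y$ is strictly larger, and $y$ is selected forever. Thus $g_y\to0$ and

$$
|g_x|\to\frac{\beta_1M}{1-\beta_1}\ge\frac{\beta_1q}{\vartheta}\ge\frac{\beta_1\gamma}{2\sqrt2}.
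$$

The claim follows from $\|\nabla F(0)\|=\sqrt{13}\,\gamma$ and $2\sqrt{26}<11$. ∎

## IX. Proof of Theorem 2

Lemma 3 controls the selected coordinates, using the energy function of [10]. Lemma 4 bounds the gradient that a frozen coordinate can hide.

**Lemma 3.** Let Assumptions 1 and 2 hold, and let $\eta$ be constant. For an arbitrary sequence of shared masks, put

$$
D_t=\sum_{j\in S_t}\Big[(\partial_jF(W^t))^2+(U^t_j)^2+(\Delta M^t_j)^2\Big].
$$

Then $\frac1T\sum_{t<T}D_t=\mathcal O\big(F_0/(\eta T)+\eta\big)$.

*Proof.* Fix a round and a coordinate. Put $q_l=m^l/(v^l+\epsilon)^{1/4}$ and $\theta=\beta_1\beta_2^{-1/4}<1$. We have $(1-\beta_1)g^l=m^l-\beta_1m^{l-1}$ and $v^l+\epsilon\ge\beta_2(v^{l-1}+\epsilon)$. Therefore

$$
(1-\beta_1)\frac{g^lm^l}{\sqrt{v^l+\epsilon}}\ge q_l^2-\theta|q_lq_{l-1}|\ge\frac{q_l^2-q_{l-1}^2}2+\frac{1-\theta}2\big(q_l^2+q_{l-1}^2\big).\tag{10}
$$

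The contribution of this coordinate to $D_t$ is $\mathcal O(\sum_{l=0}^Lq_l^2)$. By smoothness,

$$
F(W^{t+1})\le F(W^t)-\eta\sum_{j\in S_t}\sum_{l=1}^L\frac{g^l_jm^l_j}{\sqrt{v^l_j+\epsilon}}+\mathcal O(\eta^2).
$$

Define

$$
E_t=F(W^t)+\frac{\eta}{2(1-\beta_1)}\sum_{j=1}^d\frac{(M^t_j)^2}{\sqrt{V^t_j+\epsilon}} .
$$

The moments outside $S_t$ do not change. Summing (10) over $l$ and $j\in S_t$ thus gives $E_{t+1}\le E_t-c_0\eta D_t+\mathcal O(\eta^2)$ for a constant $c_0>0$. Now sum over $t$, using $E_0=F(W^0)$ and $E_T\ge\inf F$. ∎

The moments of a coordinate are exponential averages of one common sequence of gradient entries and of their squares. The Cauchy–Schwarz inequality therefore gives

$$
M^2\le K^2V,\qquad K^2=\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)}\ge1 .\tag{11}
$$

**Lemma 4.** Let Assumption 2 hold, with $\bar\beta<1/2$ and $\zeta:=1-\beta_2^L\le1/22$. Let $|M'|\le G$, $|g_0|\le G$, $V'\le G^2$ and $M'^2\le K^2V'$. Put

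$$
M=\beta_1^LM'+(1-\beta_1^L)g_0,\qquad V=\beta_2^LV'+\zeta g_0^2 .
$$

If $M>0$ and $u(M,V;g_0)\le Ls(G)$, then $b(M,V)\le b_*$.

*Proof.* Here $b_*=b(G,G^2)<G$. Put $s=s(G)$, $\mu=M/G\le1$, $\nu=V+\epsilon$ and $\chi=(G^2+\epsilon)/\nu\ge1$.

Let $A_l$ and $A_l^*$ be the squared denominators in $u(M,V;-b_*)$ and $u(G,G^2;-b_*)$. Then

$$
\chi A_l=A_l^*+(\chi-1)(1-\beta_2^l)(b_*^2+\epsilon).
$$

Since $A_l^*\ge b_*^2+\epsilon$, this gives $A_l^*\le\chi A_l\le(1+\zeta(\chi-1))A_l^*$. Hence

$$
\frac{u(M,V;-b_*)}{\sqrt\chi}\le\mu\sum_l\frac{\beta_1^lG}{\sqrt{A_l^*}}-\frac1{\sqrt{1+\zeta(\chi-1)}}\sum_l\frac{(1-\beta_1^l)b_*}{\sqrt{A_l^*}} .
$$

The two sums are equal by the definition of $b_*$. By Lemma 1 we need the left side to be nonpositive, so it suffices to prove

$$
\zeta\mu^2(\chi-1)\le1-\mu^2 .\tag{12}
$$

*Case $\mu\ge1/2$.* Since $\beta_1^L\le\bar\beta<1/2$, we have $g_0/G\ge1-(1-\mu)/(1-\beta_1^L)\ge0$. The numerators of $u(M,V;g_0)$ are thus nonnegative. Their mean is $\bar\beta M+(1-\bar\beta)g_0\ge Gz$, where $z=1-\frac32(1-\mu)$. The squared denominators are at most $(G^2+\epsilon)\big((1-\zeta)/\chi+\zeta\big)$. The hypothesis on $u$ therefore gives $z^2\le(1-\zeta)/\chi+\zeta$.

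For $\mu\in[1/2,1]$, we have $1-z^2\le\frac32(1-\mu^2)$ and $z^2-\zeta\ge\mu^2(\frac14-4\zeta)>0$. So

$$
\zeta\mu^2(\chi-1)\le\zeta\mu^2\,\frac{1-z^2}{z^2-\zeta}\le\frac{6\zeta}{1-16\zeta}(1-\mu^2)\le1-\mu^2 .
$$

*Case $\mu<1/2$.* We bound the two terms in $M\le\beta_1^L|M'|+\max\{g_0,0\}$.

From $M'^2\le K^2V'$, $M'^2\le G^2$ and $K\ge1$, we get

$$
M'^2\le K^2s^2(V'+\epsilon)\le K^2s^2\nu/(1-\zeta).
$$

From $\zeta\le L(1-\beta_2)$ and $\beta_2>B$, we get $\zeta K^2\le L(1-\beta_1)(2-\beta_1)/2$. Also $L(1-\beta_1)\beta_1^L\le\beta_1(1-\beta_1^L)$, because $\beta_1^L\le\bar\beta$. Together these give

$$
\zeta K^2\beta_1^{2L}\le\tfrac B2\,\beta_1^L(1-\beta_1^L)\le\tfrac18 .
$$

If $g_0>0$, then $Ls\ge u(M,V;g_0)\ge\frac L2g_0/\sqrt{\nu+\zeta g_0^2}$, so $g_0^2\le4s^2\nu/(1-4\zeta)$. Combining the two bounds,

$$
\mu\sqrt{\zeta\chi}=\frac{\sqrt\zeta\,M}{s\sqrt\nu}\le\frac1{\sqrt{8(1-\zeta)}}+2\sqrt{\frac\zeta{1-4\zeta}}<0.84 .
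$$

Thus $\zeta\mu^2\chi<3/4<1-\mu^2$, and (12) holds again. ∎

We now prove the theorem. On the convex loss of Theorem 1, all but $\lceil\Sigma/\eta_T\rceil=o(T)$ rounds have $\|\nabla F(W^t)\|^2\ge(d-k)b_0^2$. Letting $b_0\uparrow b_*$ gives $\mathcal E\ge(d-k)b_*^2$.

For the upper bound, fix $F$ and $W^0$. Lemma 3 gives $\sum_{t<T}D_t=o(T)$. Since $\|\nabla F(W^t)\|^2\le(d-k)G^2+D_t$, the floor is at most $(d-k)G^2$, for every mask rule and every $L$. This settles the case $\bar\beta\ge1/2$. Assume from now on that $\bar\beta<1/2$ and $\beta_2^L\ge21/22$, and fix $\xi>0$.

**Claim.** There is an integer $n$ with the following property. If $\eta\le1/n$, $t\ge n$, $D_t\le1/n$ and $j\notin S_{t-n}\cup\dots\cup S_t$, then $|\partial_jF(W^t)|\le b_*+\xi$.

*Proof of the claim.* Suppose there is a counterexample for every $n$. In each one, let $(M,V)$ be the moments of $j$ in round $t$, and let $g=\partial_jF(W^t)$. Pass to a subsequence along which these converge.

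Since $j\notin S_t$, we have $|U^t_j|\le\sqrt{D_t}$. So by (4), the limits satisfy $u(M,V;g)=0$ and $|g|\ge b_*+\xi$. In particular $M\ne0$. By symmetry we may assume $M>0$, and then $g=-b(M,V)$.

For large $n$, coordinate $j$ has therefore been selected before. Let $r<t-n$ be the last round in which it was selected. Let $(M',V')$ be its moments before that round, and let $g_0=\partial_jF(W^r)$. Pass to a further subsequence along which these converge. By (11), and because $\eta\to0$, the limits satisfy every hypothesis of Lemma 4 except possibly $u(M,V;g_0)\le Ls(G)$.

To verify this last hypothesis, fix an integer $p$ and take $n\ge dp$. Some coordinate $i$ is selected at least $p$ times in rounds $r+1,\dots,r+dp$. During these rounds, all gradients are within $\mathcal O(p\eta)$ of $\nabla F(W^r)$. Put $\gamma=\partial_iF(W^r)$. At the $p$-th of these selections, the moments of $i$ are within $\mathcal O(\beta_2^{(p-1)L}+p\eta)$ of $(\gamma,\gamma^2)$. Its score is then at most

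$$
Ls(G)+\mathcal O\big(\beta_2^{(p-1)L}+p\eta\big).
$$

Coordinate $j$ is not selected in that round, so its score $|u(M,V;g_0)|+\mathcal O(p\eta)$ obeys the same bound. Letting $n\to\infty$ and then $p\to\infty$ gives the hypothesis. Lemma 4 now yields $|g|\le b_*$, a contradiction. ∎

Fix $n$ as in the claim, and let $T$ be large. At most $n+n\sum_{t<T}D_t=o(T)$ rounds have $t<n$ or $D_t>1/n$, and each contributes at most $dG^2$. In every other round, split the coordinates according to whether they lie in $S_{t-n}\cup\dots\cup S_t$. At most $d-k$ do not, so

$$
\|\nabla F(W^t)\|^2\le(d-k)(b_*+\xi)^2+\sum_{r=t-n}^tD_r+\mathcal O(n\eta_T).
$$

Average over $t$, let $T\to\infty$, and then let $\xi\downarrow0$. ∎

## X. Proof of Theorem 3

**(a)** Use the construction (7) with $W^0=0$ and two changes. Replace $\bar U$ by $L(G+1)/\sqrt\epsilon$, which bounds the perturbed steps for $\lambda\le1$. Replace $\psi$ by

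$$
\psi_\gamma(z)=(1-\gamma)h(z+1)+\gamma z,\qquad\gamma=C_1\lambda\le1,
$$

with a constant $C_1$ chosen below. This function is convex. Its derivative is $1$-Lipschitz, equals $1$ on $[0,\infty)$, and equals $\gamma$ on $(-\infty,-1]$.

First consider a $\lambda$-perturbed run on $\Phi$ itself. Let $\tilde U^t$ be the vector obtained from the exact gradients at the same queried points, with the same past masks. The moments are averages of total weight at most one, so the errors change them by $\mathcal O(\lambda)$. Hence $\|U^t-\tilde U^t\|_\infty\le C_2\lambda$ for all $t$, where $C_2$ does not depend on $C_1$.

All score comparisons in Stages 1 and 2 hold for $\tilde U^t$ with a fixed positive margin. For small $\lambda_0$, these stages therefore proceed as before. In Stage 3, $\tilde U^t$ vanishes on the $x$-coordinates. On the $y$-coordinates it is at least $L(1-\beta_1)c'\gamma/\sqrt{G^2+\epsilon}$. Choose $C_1$ so that this exceeds $2(C_2+1)\lambda$. Then the $y$-coordinates are selected and decrease in every round, and the stall on $\Phi$ is permanent.

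It remains to pass from $\Phi$ to $F$. A round can start with $y_i+Y\le-2$ only in Stage 3. From that round on, the exact gradient entry of $y_i$ is $c'\gamma$, so the perturbed entry is $\mathcal O(\lambda)$. After $n$ further steps, its momentum is at most $(G+1)\beta_1^n+\mathcal O(\lambda)$ in absolute value. Summing the steps shows that all points queried up to round $t$ satisfy

$$
y_i+Y\ge-\mathcal O(1+\lambda\eta t),\qquad\text{and hence}\qquad\Phi\ge-\mathcal O(1+\lambda^2\eta t).
$$

So a constant $H$, independent of $\lambda$ and $\eta$, keeps $\Phi+H\ge1$ at all these points when $\eta t\le\lambda^{-2}$. By induction on the queries, a perturbed run on $F=h(\Phi+H)$ is a perturbed run on $\Phi$ throughout this period.

The value $F(W^0)$ and the smoothness constant are bounded independently of $\lambda$. Rescaling with a fixed $R\ge1$, as in Section VII, gives the prescribed $\rho$.

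**(b)** Since $|\Delta M^t_j|\le2G$, the modified score is within $\lambda$ of $|U^t_j|$. By (4) and (5),

$$
|\partial_jF(W^t)|=\mathcal O\big(|U^t_j|+|\Delta M^t_j|+\eta\big).
$$

The $k$ largest scores carry at least a fraction $k/d$ of the sum of all squared scores. Therefore $\lambda^2\|\nabla F(W^t)\|^2=\mathcal O(D_t+\eta^2)$, and Lemma 3 gives the claim. ∎

## XI. Proof of Proposition 2

With its own mask, $M^t$ tracks the gradient by the contraction argument used for EF21 [13]. The bounds on the moments, and hence (4) and (5), remain valid for separate masks.

Put $\alpha=k/d$, $p=1-\beta_1^L$, $g=\nabla F(W^t)$ and $e_t=\|M^t-g\|$. By (4),

$$
M^{t+1}-g=-\tfrac1p\big(\Delta M^t-p\,\mathrm{Top}_k(\Delta M^t)\big)+\mathcal O(\eta).
$$

Every vector $z$ satisfies

$$
\|z-p\,\mathrm{Top}_k(z)\|^2=\|z\|^2-(2p-p^2)\|\mathrm{Top}_k(z)\|^2\le(1-p\alpha)\|z\|^2 .
$$

Thus $e_{t+1}\le\sqrt{1-p\alpha}\,e_t+\mathcal O(\eta)$, and $\sum_{t<T}e_t=\mathcal O(1+\eta T)$.

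By (4) and (5), $U^t_j=\Omega_jg_j+\mathcal O(e_t+\eta)$, with $\Omega_j$ in the interval given in (5). So for a constant $c_0>0$,

$$
\langle g,\mathrm{Top}_k(U^t)\rangle\ge\frac{\alpha\sqrt\epsilon}{L}\|U^t\|^2-\mathcal O(e_t+\eta)\ge c_0\|g\|^2-\mathcal O(e_t+\eta).
$$

Smoothness now gives

$$
F(W^{t+1})\le F(W^t)-c_0\eta\|\nabla F(W^t)\|^2+\mathcal O(\eta e_t+\eta^2).
$$

Summing over $t<T$, dividing by $c_0\eta T$, and using $\eta\le1$ proves the proposition. ∎
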